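# A Short Proof of the Depth Lower Bound for Local Planar Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows build complicated densities out of simple invertible layers, and a basic question is how many layers a given target requires. Kong and Chaudhuri (2020) proved that local planar flows on $\mathbb R^d$ need depth $\Omega(d^{1/\tau-1})$ to approximate certain targets with tails of order $\exp(-\|z\|_2^\tau)$. We give a short proof of this theorem, in which one integration by parts replaces their computation with spherical coordinates and Gamma functions. The proof gives an explicit constant in every dimension, drops one of the two hypotheses on the target, and improves the bound for their main example by a factor of $\sqrt d/\log d$. We also give brief proofs of their other approximation theorems.

## 1 Introduction

A normalizing flow represents a density as the image of a simple distribution under a composition of invertible maps. Planar flows (Rezende and Mohamed, 2015) are among the most basic such models, as each layer adds the output of a single neuron to its input.

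Kong and Chaudhuri (2020) showed that the power of these models depends strongly on the dimension. On the line they are universal approximators. In $\mathbb R^d$, with a non-linearity such as $\tanh$, some targets require a depth that grows like an arbitrarily large power of $d$. This lower bound, their Theorem 5.2, is their main quantitative result and the subject of this paper.

Most of the original proof goes into one integral, which measures how much a layer changes volume. It is estimated by optimizing over the parameters of the layer, passing to spherical coordinates, splitting the radial range, and applying Stirling's formula and an inequality for the incomplete Gamma function.

In this work, we avoid that computation. The volume change of a planar layer is dominated, up to a small constant, by the derivative of a bounded function along a single direction. Integration by parts moves this derivative onto the density, where it is easy to bound. This leads to the following results.

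First, we prove the lower bound at full strength, with an explicit constant and with only the gradient hypothesis on the target (**Theorem 4.2**). The complete proof is in Sections A.2 and A.3.

Second, for the target that Kong and Chaudhuri single out, the same inequality raises the bound from $\Omega(d^{1/\tau-1})$ to $\Omega(d^{1/\tau-1/2}/\log d)$ (**Corollary 4.2.1**).

Finally, and independently of the main proof, we treat their other approximation theorems: universality for $d=1$ (**Theorem 3.1**) and the lower bound for Householder flows (**Theorem 4.3**). Their theorems on exact transformation already have short proofs, and we do not revisit them.

### 1.1 Related Work

The closest work is that of Kong and Chaudhuri (2020), whose proof of the lower bound is the only earlier one we know. We keep two of their ideas: the reduction to the effect of one layer on the target, and the splitting of that effect into a displacement term and a Jacobian term. Both steps are reproved below. Our contribution is the estimation of the two terms, which is where nearly all of their work lies.

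The tools we use are classical. The displacement estimate is a variant of the usual translation bound for Sobolev functions (Brezis, 2011, Chapter 9). Controlling the law of a functional through integration by parts is a standard device in Malliavin calculus (Bogachev, 2010). Total variation bounds for perturbed measures appear in other settings in Shirikyan (2011, Proposition 5.6), Davydov (2016), and Geshkovski and Ruiz-Balet (2026).

For $d=1$, we build a monotone map one piece at a time, as Duan et al. (2022) do for leaky-ReLU networks and Kong and Chaudhuri do for piecewise Gaussian densities. Álvarez-López et al. (2026) also obtain universality in total variation by approximating the monotone rearrangement, for continuous-time flows. Obstructions that hold at every depth are known for flows with bounded bi-Lipschitz constants (Vérine et al., 2021) and for volume-preserving flows (Draxler et al., 2024). Our Householder result is of this kind. It uses a standard bound on the distance between Gaussians; see Devroye et al. (2018) for two-sided estimates.

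## 2 Preliminaries

### 2.1 Definitions and Notation

A *flow* is a bijection $f$ of $\mathbb R^d$ whose Jacobian matrix $J_f$ exists and is non-singular almost everywhere (a.e.). We write $f\#q$ for the density of $f(z)$ when $z$ has density $q$. For a Lipschitz flow, the substitution $y=f(z)$ gives

$$\|f\#q-p\|_1=\int_{\mathbb R^d}\Big|\,q(z)-|\det J_f(z)|\,p(f(z))\Big|\,dz,\qquad \|f\#q-f\#p\|_1=\|q-p\|_1. \tag{1}$$

**Planar Flows.** These are the flows of the form $f(z)=z+uh(w^\top z+b)$, with $u,w\in\mathbb R^d$, $b\in\mathbb R$ and $h:\mathbb R\to\mathbb R$. They satisfy

$$\det J_f(z)=1+u^\top w\,h'(w^\top z+b).$$

A ReLU planar flow has $h(x)=\max(x,0)$.

**Local Planar Flows.** For $c>0$, a planar flow is *$c$-local* if $\|u\|_2\le1$, $\|w\|_2\le1$, and

$$|h(x)|\le c,\qquad |h'(x)|\le \frac{c}{1+|x|}\qquad\text{for all }x\in\mathbb R.$$

Different layers may use different non-linearities.

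**Householder Flows.** These are the reflections $f(z)=z-2vv^\top z$ with $\|v\|_2=1$.

We write $\partial_u g=u^\top\nabla g$. We use the fact that a Lipschitz density, being uniformly continuous and integrable, tends to $0$ at infinity.

### 2.2 Problem Statement

For a class $\mathcal F$ of flows, let $T_\epsilon(p,q,\mathcal F)$ be the least $n$ such that some composition $F$ of $n$ members of $\mathcal F$ satisfies $\|F\#q-p\|_1\le\epsilon$. It is $\infty$ if there is no such $n$. Fix $\tau\in(0,1)$ and define the densities

$$p_1(z)\propto\exp(-\|z\|_2^\tau),\qquad p_2(z)\propto\exp\big(-\max\{d,\|z\|_2^\tau\}\big).$$

The theorem of Kong and Chaudhuri is as follows. Let $\mathcal F$ be the class of $c$-local planar flows, and suppose that $d>2$, $p=\mathcal O(p_1)$, $\|\nabla p\|_2=\mathcal O(\|\nabla p_2\|_2)$ and $\|p-q\|_1=\Theta(1)$. Then, for some $\epsilon=\Theta(1)$,

$$T_\epsilon(p,q,\mathcal F)=\Omega\Big(\min\big\{(\log d)^{-1/\tau}d^{1/\tau-1/2},\ d^{1/\tau-1}\big\}\Big). \tag{2}$$

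Written out, the gradient hypothesis says that $p$ is locally Lipschitz and $\|\nabla p\|_2\le K\|\nabla p_2\|_2$ a.e., with $K$ independent of $d$. This covers differentiable targets and also $p_2$ itself, which has a kink along a sphere.

### 2.3 Challenges

A local layer moves each point by at most $c$, and the target varies slowly, so displacement has little effect. The Jacobian is harder to control. The function $h$ may oscillate and the envelope $1/(1+|x|)$ is not integrable, so $\int|h'|$ can be infinite.

We therefore truncate the envelope, at the cost of a factor $\log d$. This loss is affordable because we differentiate along only one direction, and for a radial density that gains a factor $1/\sqrt d$ over the full gradient.

## 3 The $d=1$ case

We begin with the positive result against which the lower bound should be read. It contains Theorems 3.1 and 3.2 of Kong and Chaudhuri, without their condition on the support of $p$.

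**Theorem 3.1 (Universal Approximation).** *Let $p$ be any density on $\mathbb R$ and let $\epsilon>0$.*

*(i) For every everywhere positive density $q$, some planar flow $f$ satisfies $\|f\#q-p\|_1\le\epsilon$.*

*(ii) There are a Gaussian density $q_{\mathcal N}$ and a finite composition $F$ of ReLU planar flows with $\|F\#q_{\mathcal N}-p\|_1\le\epsilon$.*

Part (i) uses the quantile map, as in the original proof. For part (ii), we interpolate this map linearly and apply dominated convergence, so no piecewise Gaussian approximation has to be designed.

## 4 Approximation Capacity for Large $d$

Both lower bounds start from one observation: a flow that nearly preserves $p$ cannot bring any other density much closer to $p$. The next lemma is a form of Lemma 5.1 of Kong and Chaudhuri.

**Lemma 4.1.** *Let $f_1,\dots,f_n$ be Lipschitz flows and $F=f_n\circ\cdots\circ f_1$. For all densities $p,q$,*

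$$\|p-q\|_1-\|F\#q-p\|_1\ \le\ \|F\#p-p\|_1\ \le\ \sum_{i=1}^n\|f_i\#p-p\|_1 .$$

### 4.1 Local Planar Flows

We now state the main theorem.

**Theorem 4.2 (Depth lower bound for local planar flows).** *Let $d\ge1$ and $\tau\in(0,1)$. Let $p$ be a locally Lipschitz density on $\mathbb R^d$ with $\|\nabla p\|_2\le K\|\nabla p_2\|_2$ a.e., and let $\mathcal F$ be the class of $c$-local planar flows. Then, for every density $q$ and every $\epsilon>0$,*

$$T_\epsilon(p,q,\mathcal F)\ \ge\ \frac{\|p-q\|_1-\epsilon}{cK\,(2+2c+1/\tau)}\;d^{1/\tau-1}.$$

When $\|p-q\|_1=\Theta(1)$, the choice $\epsilon=\frac12\|p-q\|_1$ gives $T_\epsilon=\Omega(d^{1/\tau-1})$, and hence (2). The hypothesis $p=\mathcal O(p_1)$ is not needed.

The proof rests on **Lemma A.1**, which bounds the effect of a layer by derivatives along its vector $u$ and does not involve the dimension. For the radial target $p_2$, the lemma gives more.

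**Corollary 4.2.1.** *With $\tau$ and $\mathcal F$ as above, for every density $q$ and every $\epsilon>0$,*

$$T_\epsilon(p_2,q,\mathcal F)\ \ge\ \frac{\|p_2-q\|_1-\epsilon}{c\,(3+2c+\tau^{-1}\log d)}\;d^{1/\tau-1/2}.$$

For example, at $\tau=0.2$ the bound $\Omega(d^4)$ of Kong and Chaudhuri becomes $\Omega(d^{4.5}/\log d)$.

### 4.2 Householder Flows

A product of reflections is orthogonal, so it preserves the standard Gaussian whatever the number of layers. The first inequality of **Lemma 4.1** is then enough.

**Theorem 4.3 (Lower bound for Householder flows).** *Let $d>2$, $\kappa>0$ and $p=\mathcal N(0,I+S)$, with $|S_{ij}|\le d^{-(2+\kappa)}$ for all $i,j$. Let $\mathcal F$ be the class of Householder flows. Then $T_\epsilon(p,q,\mathcal F)=\infty$ whenever $\epsilon<\|p-q\|_1-2d^{-(1+\kappa)}$.*

If $\|p-q\|_1=\Theta(1)$ and $\epsilon=\frac12\|p-q\|_1$, no depth suffices once $d$ is large. This contains the bound $\Omega(d^\kappa)$ in Theorem 5.3 of Kong and Chaudhuri.

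## 5 Conclusions

The depth lower bound for local planar flows follows from a one-layer inequality proved by calculus along parallel lines. The only properties of $p_2$ that enter are that it is radial and non-increasing, and that $\log p_2$ has a small Lipschitz constant. The same argument therefore applies to other densities with these properties.

We have not determined whether the logarithm in **Corollary 4.2.1** is necessary. The argument also relies on the bounds on $u$ and $w$, and it says nothing about planar flows with unrestricted weights.

## References

Álvarez-López, A., Cheng, J., Zhang, L., and Li, Q. (2026). Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.

Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus*. American Mathematical Society.

Brezis, H. (2011). *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer.

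Davydov, Y. (2016). On distance in total variation between image measures. arXiv:1611.03009.

Devroye, L., Mehrabian, A., and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Draxler, F., Wahl, S., Schnörr, C., and Köthe, U. (2024). On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578.

Duan, Y., Li, L., Ji, G., and Cai, Y. (2022). Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909.

Geshkovski, B. and Ruiz-Balet, D. (2026). Constructive conditional normalizing flows. arXiv:2602.08606.

Kong, Z. and Chaudhuri, K. (2020). The expressive power of a class of normalizing flow models. In *AISTATS*, PMLR 108:3599–3609. arXiv:2006.00392.

Rezende, D. J. and Mohamed, S. (2015). Variational inference with normalizing flows. In *ICML*.

Shirikyan, A. (2011). Control and mixing for 2D Navier–Stokes equations with space-time localised noise. arXiv:1110.0596.

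Vérine, A., Negrevergne, B., Rossi, F., and Chevaleyre, Y. (2021). On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232.

## A Appendix

### A.1 Proof of Theorem 3.1

*Proof.* Convolution with a narrow Gaussian changes $p$ arbitrarily little in $\ell_1$, so we may assume that $p$ is continuous and positive. Let $\Phi_p,\Phi_q$ be the distribution functions and put $g=\Phi_p^{-1}\circ\Phi_q$. This is an increasing bijection of $\mathbb R$ with $g\#q=p$ and $g'\cdot(p\circ g)=q$ a.e. It is the planar flow with $u=w=1$, $b=0$ and $h(x)=g(x)-x$, which proves (i).

For (ii), take $q=\mathcal N(0,1)$, so that $g$ is $C^1$. Let $g_n$ interpolate $g$ linearly at the nodes $k/n$, $|k|\le n^2$, and continue with slope $1$ outside $[-n,n]$. Then $g_n\to g$ pointwise, and $g_n'\to g'$ at every irrational point by the mean value theorem. Hence the densities $r_n=g_n'\cdot(p\circ g_n)$ converge to $q$ a.e. By (1) and dominated convergence (Scheffé's argument),

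$$\|g_n\#q-p\|_1=\|q-r_n\|_1=2\int\max(q-r_n,0)\longrightarrow0 .$$

It remains to factor $g_n$. Let $t_1<\dots<t_m$ be its nodes and $s_0=1,s_1,\dots,s_m>0$ its successive slopes. Start with the translation that agrees with $g_n$ on $(-\infty,t_1]$, and apply in turn the ReLU planar flows

$$y\mapsto y+\Big(\frac{s_i}{s_{i-1}}-1\Big)\max\big(y-g_n(t_i),0\big),\qquad i=1,\dots,m.$$

By induction, after step $i$ the composition agrees with $g_n$ on $(-\infty,t_i]$ and has slope $s_i$ to the right of $t_i$. After step $m$ it equals $g_n$. We absorb the initial translation into the mean of the Gaussian. ∎

### A.2 Proof of Lemma 4.1

*Proof.* By (1) and the triangle inequality,

$$\|p-q\|_1=\|F\#p-F\#q\|_1\le\|F\#p-p\|_1+\|F\#q-p\|_1 .$$

This is the first inequality. Writing $F=f_n\circ G$, we have in the same way

$$\|F\#p-p\|_1\le\|f_n\#(G\#p)-f_n\#p\|_1+\|f_n\#p-p\|_1=\|G\#p-p\|_1+\|f_n\#p-p\|_1 .$$

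The second inequality follows by induction. ∎

### A.3 Proof of Theorem 4.2

**Lemma A.1 (Effect of one layer).** *Let $p,\rho$ be Lipschitz densities with integrable gradients and $p\le K\rho$. Let $f(z)=z+uh(w^\top z+b)$ be a $c$-local planar flow. Then, for every $\eta\in(0,1]$,*

$$\|f\#p-p\|_1\ \le\ 2c(1+c)\,\|\partial_up\|_1+cK\Big(\eta+\log(1/\eta)\,\|\partial_u\rho\|_1\Big).$$

*Proof of Theorem 4.2.* Put $\delta=d^{1-1/\tau}\le1$. The norm of $\nabla\log p_2$ is $0$ for $\|z\|_2<d^{1/\tau}$ and $\tau\|z\|_2^{\tau-1}\le\delta$ for $\|z\|_2>d^{1/\tau}$. Thus $\|\nabla p_2\|_2\le\delta p_2$ and $\|\nabla p\|_2\le K\delta p_2$ a.e. In particular, both densities are Lipschitz with integrable gradients. For $\|u\|_2\le1$, we claim that

$$\|\partial_up\|_1\le K\delta,\qquad \|\partial_up_2\|_1\le\frac{\delta}{\sqrt d},\qquad p\le Kp_2. \tag{3}$$

- The first bound follows by integrating $\|\nabla p\|_2\le K\delta p_2$.
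- For the second, let $Z\sim p_2$ and $\theta=Z/\|Z\|_2$. By symmetry, $\mathbb E\,\theta\theta^\top=I/d$. Since $\nabla p_2(z)$ is parallel to $z$, Cauchy–Schwarz gives $\|\partial_up_2\|_1\le\delta\,\mathbb E|u^\top\theta|\le\delta/\sqrt d$.
- For the third, the outward radial derivative of $Kp_2-p$ is at most $-K\|\nabla p_2\|_2+\|\nabla p\|_2\le0$ a.e. So $Kp_2-p$ is non-increasing along almost every ray from the origin. It is continuous and tends to $0$ at infinity, so it is non-negative.

Apply **Lemma A.1** with $\rho=p_2$ and $\eta=\delta$. Since $\log(1/\delta)=(1/\tau-1)\log d\le(1/\tau-1)\sqrt d$, every $f\in\mathcal F$ satisfies

$$\|f\#p-p\|_1\le2c(1+c)K\delta+cK\big(\delta+(1/\tau-1)\delta\big)=cK(2+2c+1/\tau)\,\delta .$$

If $n$ layers achieve error at most $\epsilon$, then **Lemma 4.1** gives $\|p-q\|_1-\epsilon\le n\,cK(2+2c+1/\tau)\,\delta$, as required. ∎

#### Proof of Lemma A.1

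*Proof.* Let $a=u^\top w$ and $D(z)=\det J_f(z)=1+ah'(w^\top z+b)$. Then $|a|\le1$ and $|D|\le1+c$. By (1), the triangle inequality and $p\le K\rho$,

$$\|f\#p-p\|_1=\int\big|\,|D|\,(p\circ f)-p\,\big|\ \le\ (1+c)\int|p\circ f-p|\ +\ K\int|D-1|\,\rho. \tag{4}$$

**Step 1:** *the displacement term.* The points $z$ and $f(z)$ both lie on the segment $\{z+su:|s|\le c\}$. By the fundamental theorem of calculus and Fubini's theorem,

$$\int|p\circ f-p|\le\int_{\mathbb R^d}\int_{-c}^{c}|\partial_up(z+su)|\,ds\,dz=2c\,\|\partial_up\|_1 .$$

**Step 2:** *the Jacobian term.* This term vanishes if $a=0$, so assume $a\neq0$. Define

$$\varphi(x)=\operatorname{sgn}(x)\min\{\log(1+|x|),\ \log(1/\eta)\},\qquad \psi(z)=\operatorname{sgn}(a)\,\varphi(w^\top z+b).$$

The derivative $\varphi'(x)$ equals $1/(1+|x|)$ where this quantity exceeds $\eta$, and equals $0$ where it is below $\eta$. Hence $1/(1+|x|)\le\eta+\varphi'(x)$ a.e., and so

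$$|D(z)-1|\le c\eta+c\,|a|\,\varphi'(w^\top z+b)=c\eta+c\,\partial_u\psi(z)\quad\text{a.e.}$$

Multiply by $\rho$ and integrate by parts along the lines parallel to $u$. There are no boundary terms, because $|\psi|\le\log(1/\eta)$ and $\rho$ vanishes at infinity. We obtain

$$\int|D-1|\,\rho\ \le\ c\eta-c\int\psi\,\partial_u\rho\ \le\ c\eta+c\log(1/\eta)\,\|\partial_u\rho\|_1 .$$

Substituting the two estimates into (4) proves the lemma. ∎

### A.4 Proof of Corollary 4.2.1

*Proof.* Apply **Lemma A.1** with $p=\rho=p_2$, $K=1$ and $\eta=d^{1/2-1/\tau}$. By (3) we have $\|\partial_up_2\|_1\le\eta$, and also $\log(1/\eta)\le\tau^{-1}\log d$. So every $f\in\mathcal F$ satisfies

$$\|f\#p_2-p_2\|_1\le c\,(3+2c+\tau^{-1}\log d)\,\eta .$$

The claim follows from **Lemma 4.1**. ∎

### A.5 Proof of Theorem 4.3

*Proof.* Let $\gamma=\mathcal N(0,I)$. The eigenvalues $\lambda_i$ of $S$ satisfy $\sum_i\lambda_i^2=\sum_{i,j}S_{ij}^2\le d^{-2(1+\kappa)}$. In particular $|\lambda_i|\le\frac12$, and so $\lambda_i-\log(1+\lambda_i)\le\lambda_i^2$. Pinsker's inequality gives

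$$\|p-\gamma\|_1^2\le2\,\mathrm{KL}(p\,\|\,\gamma)=\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le d^{-2(1+\kappa)} .$$

Any composition $F$ of Householder flows is orthogonal, so $F\#\gamma=\gamma$. By (1),

$$\|F\#p-p\|_1\le\|F\#p-F\#\gamma\|_1+\|\gamma-p\|_1\le2d^{-(1+\kappa)} .$$

The first inequality of **Lemma 4.1** now gives $\|F\#q-p\|_1\ge\|p-q\|_1-2d^{-(1+\kappa)}>\epsilon$. ∎
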